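# The $L_1$-Norm Quantile Regression Path, Short of Interpolation, at Nearly Least Squares Cost for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

A path algorithm is most useful when all the fits together cost little more than one. We show that this is attainable for $L_1$-norm quantile regression with $n$ observations and $p$ predictors. Our algorithm lists every event of the exact path, up to $K$ nonzero coefficients, in $npK^{\omega-2}\,\mathrm{polylog}(n)$ arithmetic operations, where $\omega$ is an exponent for matrix multiplication. Up to logarithms, this is at most the usual cost of one least squares fit. Correctness and the cost bound hold with probability tending to one. We assume independent standard normal predictors, a bounded signal, errors with a normal component, $p$ at most polynomial in $n$, $n\tau$ bounded away from the integers, and $K\le(1-\eta)n$ for a fixed $\eta>0$. When $p\le(1-\eta)n$, the entire path is covered. The proof shows that, at every scale, all the events in a window of the path involve a small set of observations and predictors that can be named in advance.

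**Key Words:** Computational complexity; Kac–Rice formula; LASSO; Parametric simplex method; Screening; Solution path.

## 1. INTRODUCTION

Solution paths let an analyst examine every amount of regularization before choosing one. Much of their appeal comes from least angle regression (Efron et al. 2004), which produces all of its fits for the price of one least squares fit. Li and Zhu (2008) brought path following to the $L_1$-norm quantile regression ($L_1$-norm QR)

$$\min_{\beta_0,\beta}\ \sum_{i=1}^n\rho_\tau(y_i-\beta_0-x_i^\top\beta)+\lambda\|\beta\|_1,\qquad \rho_\tau(r)=r(\tau-1_{\{r<0\}}). \tag{1.1}$$

They showed that the solution is piecewise linear in $s=\|\beta\|_1$. They also showed that the number of interpolated observations supplies the degrees of freedom in the SIC and GACV criteria. Taking from experience that there are $O(\min(n,p))$ steps, they estimated the cost of the path as $O(p\min(n,p)^3)$. This leaves open whether the economy of least angle regression survives when both the loss and the penalty have corners.

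Each step of this path is a simplex pivot; Pang et al. (2017) develop that view for sparse learning. In the worst case, closely related paths are exponentially long (Gärtner, Jaggi, and Maria 2012; Mairal and Yu 2012). For $p\asymp n$, an ordinary pivot costs $O(n^2)$, which van den Brand (2021) reduced to $O(n^{1.529})$. Even for a path with only $n$ steps, this gives $O(n^{2.529})$. In comparison, one linear program can be solved to accuracy $\epsilon$ in time $n^{\omega+o(1)}\log(1/\epsilon)$ (Cohen, Lee, and Song 2021; Jiang, Kyng, and Zöcklein 2026). Methods that work on a grid of $\lambda$, such as Kim and Basu (2025), do not find the events between grid points.

Throughout, $\omega\in(2,3]$ is any number such that two $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. Ordinary multiplication gives $\omega=3$, and $\omega=2.372$ is possible (Alman et al. 2025). The usual cost of least squares is then $O(np\min(n,p)^{\omega-2})$. We count exact arithmetic operations and comparisons.

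We let $n\to\infty$ under the following assumptions, with $\tau,\eta\in(0,1)$ and $\sigma,R>0$ fixed.

**(A1)** $y=X\beta^*+\xi+\sigma\varepsilon$. The entries of $X$ and $\varepsilon$ are standard normal, the entries of $\xi$ have a common fixed law with finite mean, and all entries are independent. Also $\|\beta^*\|_2\le R$ and $p\le n^R$.

**(A2)** The distance from $n\tau$ to the integers is at least $\eta$, and $1\le K\le\min\{p,(1-\eta)n\}$.

No sparsity is assumed, and the errors may be skewed or have infinite variance. The condition on $n\tau$ gives the unique initial intercept of Case 1 in Li and Zhu (2008). The *$K$-path* is the entire path if $K=p$. If $K<p$, it is the part up to the first breakpoint with $K$ nonzero coefficients.

Under (A1)–(A2), we prove two results, each holding with probability tending to one.

- All events of the $K$-path can be listed exactly in $npK^{\omega-2}\,\mathrm{polylog}(n)$ operations (Theorem 1). The list includes $\lambda$, $s$, the loss and the number of interpolated points, so it determines SIC and GACV along the $K$-path. No assumption is made about the number of steps.
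- Within a window of $\lambda$, only observations and predictors that start close to changing status can change it (Theorem 2). Their number shrinks with the window until it is polylogarithmic.

To see how the second result gives the first, take $K=p=n/2$ and a window that is a fraction $f\ge n^{-2}$ of the range $0\le\lambda\le\sqrt n$. Up to logarithms, $n\sqrt f$ coordinates account for all of its events. Updating them together costs $(n\sqrt f)^\omega$, and the $1/f$ windows of this length cost at most $n^\omega$ in total. We therefore halve the windows repeatedly, and make individual pivots only in problems of polylogarithmic size.

Two ingredients of the algorithm are borrowed. Pooling observations whose residual signs are predictable is due to Portnoy and Koenker (1997), and discarding predictors along a path follows the strong rules of Tibshirani et al. (2012). Nested block updates come from dynamic matrix inversion with look-ahead (Sankowski and Mucha 2010), where the positions of future updates are given. A simplex method is not given these positions. Our contribution is to prove that they can be predicted at every scale, although (1.1) is neither smooth nor strongly convex.

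Section 2 presents the algorithm, Section 3 explains why its screening is valid, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. ALGORITHM

Write $L=\log n$. The constants $c,C>0$ depend only on the fixed quantities in (A1)–(A2) and may change from line to line. We write $a\lesssim b$ if $a\le L^Cb$ for large $n$. Unmarked norms are Euclidean or operator norms. Rescaling $y$ changes none of the algorithm's decisions, so we take $\sigma=1$.

### 2.1 PROBLEM SETUP

The *coordinates* of a fit are the residuals $r_i=y_i-\beta_0-x_i^\top\beta$ and the coefficients $\beta_j$. A *basis* assigns to each coordinate a *status* in $\{-,0,+\}$ so that $|\mathcal E|=|\mathcal V|+1$. Here the elbow $\mathcal E$ contains the residuals of status $0$, and the active set $\mathcal V$ contains the coefficients of nonzero status. Put $k=|\mathcal V|$, let $\varsigma$ be the vector of statuses on $\mathcal V$, and let

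$$D=\det[\mathbf 1,\ X_{\mathcal E\mathcal V}].$$

A basis determines a fit through $r_{\mathcal E}=0$ and $\beta_{\mathcal V^c}=0$. It also determines dual vectors $\theta$ and $z=X^\top\theta$, affine in $\lambda$, through

$$\theta_i=\tau\ \text{ for status }+,\qquad \theta_i=\tau-1\ \text{ for status }-,\qquad \mathbf 1^\top\theta=0,\qquad z_{\mathcal V}=\lambda\varsigma .$$

Each coordinate has a *slack*, of one of four types.

| Type | Coordinates | Slack |
|---|---|---|
| $r$ (primal) | $i\notin\mathcal E$ | $\lvert r_i\rvert$ |
| $\beta$ (primal) | $j\in\mathcal V$ | $\lvert\beta_j\rvert$ |
| $\theta$ (dual) | $i\in\mathcal E$ | $\min(\tau-\theta_i,\ \theta_i+1-\tau)$ |
| $z$ (dual) | $j\notin\mathcal V$ | $\lambda-\lvert z_j\rvert$ |

The basis is optimal at $\lambda$ when its fit has the assigned signs and its dual slacks are nonnegative. A *vertex* is a basis that is optimal for some $\lambda>0$.

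The path is traced by the following *pivot*. Lower $\lambda$ until a dual slack vanishes. Release that coordinate from zero, with the sign of its dual value, and move until a primal slack vanishes. Give the latter coordinate status $0$. Almost surely there are no ties (Section A.1). The vertices are the event points of Li and Zhu (2008), and the moves between them are the linear pieces of $\beta(s)$.

### 2.2 TABLEAUS AND INITIALIZATION

To *freeze* a coordinate is to assume that its status will not change. A frozen coordinate of status $0$ is held at zero. For any other frozen coordinate, its term in (1.1) is replaced by the linear function currently in force.

The *tableau* expresses the unfrozen coordinates of nonzero status as affine functions of the unfrozen coordinates of status $0$. Two more rows hold the frozen parts of the loss and of $\|\beta\|_1$. Since $\theta^\top r+z^\top\beta=\theta^\top y$ for every fit, the dual values of the coordinates of status $0$ are found by taking a weighted sum of the rows. Thus all unfrozen slacks, the loss and $s$ can be read off in time proportional to the size of the tableau. One pivot, or freezing further coordinates, has the same cost.

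A *block pivot* exchanges $d$ rows with $d$ columns at once. It inverts a $d\times d$ block and forms a Schur complement. For an $a\times b$ tableau it costs $O(abd^{\omega-2})$ (Bunch and Hopcroft 1974).

We start at $\lambda=2n$, with nothing frozen, $\mathcal V=\emptyset$ and $\mathcal E=\{i^*\}$, where $y_{i^*}$ is the sample $\tau$th quantile. The tableau is

$$r_i=y_i-y_{i^*}+r_{i^*}-(x_i-x_{i^*})^\top\beta,\qquad i\ne i^*.$$

### 2.3 THE REGULARIZATION PATH

For $\Lambda=2n,n,n/2,\ldots$, take the *blocks* $[\Lambda/2,\Lambda]$ while $\Lambda>\sqrt n$, followed by a last block $[0,\Lambda]$. In each block put

$$\kappa=\min\{K,\lfloor n^2L^2/\Lambda^2\rfloor\}.$$

This will bound $k$ throughout the block. The *windows* are the intervals $[\lambda-\ell,\lambda]$ obtained by repeatedly halving a block. For a window, define

$$\mu=\ell\sqrt\kappa,\qquad m=1+\mu+\sqrt{\kappa\mu},\qquad M=\lceil L^{C_*}m\rceil, \tag{2.1}$$

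where $C_*$ is a sufficiently large constant. Call the window *short* if $\mu\le\kappa$ and $M\le n$.

The procedure FOLLOW receives a window and a tableau at its upper end.

1. Among the unfrozen coordinates of each type, keep the $M$ with smallest slack, or all of them if there are fewer. If the window is not short, keep all of type $z$. In a copy of the tableau, freeze the rest.
2. If $\mu\le1/\kappa$, make single pivots down to the lower end, and report each one.
3. Otherwise, call FOLLOW on the upper half. Bring the tableau to the statuses returned by one block pivot, and call FOLLOW on the lower half.
4. Return the final statuses of the kept coordinates.

We apply FOLLOW to the blocks in decreasing order, updating the full tableau by a block pivot after each. If $K<p$, we stop as soon as $k=K$. The algorithm uses no knowledge of $\beta^*$, $\sigma$ or $\xi$.

### 2.4 COMPUTATIONAL COST

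**Theorem 1.** *Assume (A1)–(A2), and let $C_*$ be sufficiently large. With probability tending to one, the algorithm reports exactly the pivots of the $K$-path, in order, with their values of $\lambda$, $s$, the loss and $|\mathcal E|$. The number of operations is at most*

$$np\,K^{\omega-2}(\log n)^C.$$

For $p\asymp n$ the cost is $n^\omega$ up to logarithms. For polylogarithmic $K$ it is nearly linear in the size of $X$. With ordinary matrix multiplication it is $npK$ up to logarithms.

The output is the list of events. Given the statuses at a chosen vertex, its coefficients can be recovered and its optimality checked in $O(K^\omega+np)$ further operations.

## 3. LOCALITY OF THE PATH

We must show that Step 1 never freezes a coordinate that is needed later in its window. The first lemma is deterministic.

**Lemma 1.** *Let $(\beta_0,\beta,r,\theta,z)$ be optimal at $\lambda$. Let $(\beta_0',\beta',r')$ be optimal at some $\lambda'\in[\lambda-\ell,\lambda)$ and have at most $\kappa$ nonzero coefficients. Put $d=\beta'-\beta$. Then $z^\top d\ge0$, and*

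$$\Gamma:=\sum_i\{\rho_\tau(r_i')-\theta_ir_i'\}+\sum_j\{\lambda|\beta_j'|-z_j\beta_j'\}\le\mu\|d\|. \tag{3.1}$$

All summands in (3.1) are nonnegative. A coordinate that leaves zero contributes at least its old dual slack times its new primal slack. To use this, we need the distribution of the slacks.

The *state* $\Xi$ at a fixed $\lambda$ consists of the optimal basis and $(\xi,\beta_0,\beta,r,\theta,z)$. Call it *admissible* if, for a large constant $C_0$,

$$k\le K,\qquad \|r\|_1+\|\xi\|_1\le C_0n,\qquad |\beta_0|+\|\beta\|_1\le n^{C_0}.$$

For such a state put

$$h=\beta-\beta^*,\qquad A^2=1+\|h\|^2,\qquad T=\|\theta\|\in[c\sqrt n,\sqrt n],\qquad w=r+\beta_0\mathbf 1-\xi .$$

Define $\nu,\gamma>0$ and the vectors $Z,W$ by

$$\gamma\nu=k+1,\qquad \theta^\top w+\gamma T^2=\nu A^2,\qquad Z=\frac{w+\gamma\theta}{A},\qquad W=\frac{z+\nu h}{T}. \tag{3.2}$$

The first two equations give a quadratic in $\nu$ with exactly one positive root. Let $\mathbb P_\Xi$ be the law of

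$$X=\frac{\theta W^\top}{T}-\frac{Zh^\top}{A}+Y,\qquad Y=PG\Sigma^{1/2}, \tag{3.3}$$

where $P=I-\theta\theta^\top/T^2$, $\Sigma=I-hh^\top/A^2$, and $G$ has independent standard normal entries.

An admissible state is *regular* if the following hold, for suitable fixed constants.

- **(R1)** $A,\gamma,|\beta_0|\le C$; $\ cn/L^2\le\nu\le Cn$; and $\|Z\|_\infty,\|W\|_\infty\le L$.
- **(R2)** For all $t>0$, the number of slacks at most $t$ is $\lesssim1+nt$ for type $r$, $\lesssim1+k\sqrt n\,t$ for type $\beta$, and $\lesssim1+kt$ for type $\theta$. For type $z$ it is $\lesssim1+kt/\sqrt n$, provided $t\le\sqrt n/L^2$.
- **(R3)** If $L^3\le q\le cn$, there are $q$ residuals of each sign with $|r_i|\le Cq/n$ and $|\xi_i|\le C$. If $L^3\le q\le ck$, there are $q$ elbow points with $\tau-\theta_i\le Cq/k$ and $|\xi_i|\le C$. We call these points *sentinels*.
- **(R4)** Let $\mathcal F_{\mathcal E}=\operatorname{span}(\mathbf 1,\theta_{\mathcal E},\xi_{\mathcal E})$ and $\mathcal F_{\mathcal V}=\operatorname{span}(\varsigma,W_{\mathcal V})$. Every $f$ in either space has $\|f\|_\infty\lesssim\|f\|/\sqrt{k+1}$. At elbow sentinels, every $f\in\mathcal F_{\mathcal E}$ has $|f_i|\le C\|f\|/\sqrt k$.

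Note that $Z_{\mathcal E}\in\mathcal F_{\mathcal E}$ and $h_{\mathcal V}\in\mathcal F_{\mathcal V}$.

An event is *negligible* if its probability is eventually below every negative power of $n$, uniformly in the parameters involved. Its complement holds *with overwhelming probability* (w.o.p.).

**Lemma 2.** *Assume (A1)–(A2), and fix $\lambda\in(0,2n]$.*

*(a) The event that the state is admissible but not regular is negligible.*

*(b) Suppose an event $\mathcal A$, defined in terms of $\Xi$ and $X$, is negligible under $\mathbb P_\Xi$ uniformly over regular states. Then the event that the state is admissible and $\mathcal A$ occurs is negligible.*

*(c) The probability that the state is admissible and $k<p$ is at most $n^C\lambda$.*

Lemma 2 concerns a fixed $\lambda$. The next lemma covers all vertices, however briefly they are optimal.

**Lemma 3.** *Assume (A1)–(A2). With probability tending to one, the number of vertices with $k\le K$ is $\lesssim np$. Moreover, all of them are admissible and satisfy (R2) for types $r$ and $\beta$.*

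Using these lemmas, we bound the Euclidean movement of the primal and dual solutions within a window. We then show that the movement is spread evenly over the coordinates with large slack, so that none of these slacks reaches zero.

**Theorem 2.** *Assume (A1)–(A2), and let $C_*$ be sufficiently large. With probability tending to one, the following holds for every window of the algorithm whose upper end is reached by the $K$-path. Each coordinate that changes status on the $K$-path within the window has, at the upper end, one of the $M$ smallest slacks of its type. For type $z$, this is asserted only for short windows.*

## 4. SUMMARY

Under (A1)–(A2), the exact $K$-path of the $L_1$-norm QR costs no more than a least squares fit, up to logarithms. Almost all the work is shared between events, and each pivot adds only a polylogarithmic amount.

The result has several limitations.

- It is an average-case guarantee. On other data, the screening can miss an event.
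- The proof uses rotational symmetry, and does not cover correlated predictors.
- The error model includes the normal and contaminated normal laws in the simulations of Li and Zhu (2008), but not their double exponential law.
- When $p>(1-\eta)n$, the last part of the path, where almost all observations are interpolated, is not covered.

We have not optimized the powers of $\log n$ or studied rounding error, and we report no numerical experiments.

## A. APPENDIX: PROOFS

### A.1 PRELIMINARIES

*No ties.* Fix a basis with $k\le K$. Almost surely $D\ne0$. Given $X$, the primal slacks are absolute values of nonzero linear forms in $y$, so none vanishes.

Given $X_{\mathcal E}$, the pair $(\theta_{\mathcal E},z_{\mathcal V^c})$ is an invertible affine function of the nondegenerate Gaussian vector $\sum_{i\notin\mathcal E}\theta_ix_i$. It lies in the hyperplane $\mathbf 1^\top\theta=0$, and moves with $\lambda$ in a fixed direction. Two dual slacks vanish together only on a set of codimension two. For $k\le1$ this uses that $n\tau$ is not an integer. Hence, almost surely, no two vanish at the same $\lambda>0$, and none vanishes at a prescribed $\lambda$.

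*Norm bounds.* We use the standard singular value bounds for Gaussian matrices (Vershynin 2018). W.o.p., $\max|x_{ij}|\le L$, and $\varepsilon$ and all columns of $X$ have norm at most $2\sqrt n$. By a union bound, every $a\times b$ submatrix also has norm at most $C\sqrt{(a+b)L}$. On this event the initial basis is optimal for $\lambda\ge2n$, and every optimal basis satisfies

$$\lambda\sqrt k=\|z_{\mathcal V}\|\le Cn\sqrt L. \tag{A.1}$$

In particular, $k\le\kappa$ on the $K$-path within each block.

*Admissibility.* Comparison with the zero fit gives $\|r\|_1\le C\|y\|_1$ at every vertex. With probability tending to one, $\|y\|_1+\|\xi\|_1\le Cn$.

Next, $\|\beta\|_1$ is at most the $L_1$ norm of any unpenalized minimizer. There is one that uses only the first $\min(p,n-1)$ columns. After centering, these columns have smallest singular value at least $1/n$ with probability tending to one. So $\|\beta\|_1$, and then $|\beta_0|$, are polynomially bounded. Thus all vertices with $k\le K$ are admissible with probability tending to one.

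*Half-spaces.* The Vapnik–Chervonenkis bound (Vershynin 2018, chap. 8) and the bounded differences inequality give the following fact.

**(H)** For each $t>0$ there are $c,C>0$ with this property. Let $g_1,\ldots,g_q$ be independent standard normal vectors in dimension at most $q/C$. With probability at least $1-e^{-cq}$, every unit vector $v$ has $g_i^\top v\ge t$ for at least $cq$ indices $i$.

### A.2 PROOF OF THEOREM 1

Work on the events of Section A.1, Lemma 3 and Theorem 2.

*Correctness.* We claim that every call receives the true basis at the upper end of its window, and that no coordinate that changes status in the window is frozen. If this holds on entry, Step 1 preserves it. Indeed, a coordinate among the $M$ smallest of its type is also among the $M$ smallest unfrozen ones.

Frozen coordinates keep their status, so the tableau gives the true slacks. In Step 2 the next true pivot involves only unfrozen coordinates, and the pivot rule selects it. In Step 3 the block pivot produces the true basis at the midpoint. The claim and correctness follow by induction.

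*Cost.* There are $O(L)$ blocks, each with $O(L)$ levels of windows. Every window has $\mu\ge1/(2\kappa)$. Since $\Lambda\sqrt\kappa\le nL$, a level contains at most $nL/\mu$ windows. A block pivot exchanges at most $2\kappa+1$ rows, because at most $\kappa+1$ elbow points and $\kappa$ predictors have left zero. The screening done by a call is charged to its parent's tableau.

In a short window, the tableau is $O(M)\times O(M)$ and $M\lesssim\sqrt{\kappa\mu}$. As $\mu\le\kappa$, such a level costs

$$\lesssim\frac n\mu(\kappa\mu)^{\omega/2}\le n\kappa^{\omega-1}\le npK^{\omega-2}.$$

In any other window, either $\mu>\kappa$ or $M>n$. In both cases $\kappa\lesssim\mu$, so $M\lesssim\mu$. The tableau is $O(M)\times O(p)$, and the level costs $\lesssim(n/\mu)\mu p\kappa^{\omega-2}\le npK^{\omega-2}$. The updates between blocks obey the same bound.

Finally, a window treated by Step 2 is short and has $M\lesssim1$. Each single pivot therefore costs $\lesssim1$, and Lemma 3 bounds their number by $\lesssim np$. □

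### A.3 PROOF OF LEMMA 1

Let $F_\lambda$ and $F_\lambda'$ be the objective values of the two fits at $\lambda$. Since $\theta^\top r'+z^\top\beta'=\theta^\top y=F_\lambda$, we have $\Gamma=F_\lambda'-F_\lambda$. Optimality at $\lambda'$ gives

$$0\le\Gamma\le(\lambda-\lambda')(\|\beta'\|_1-\|\beta\|_1)\le\ell\operatorname{sign}(\beta')^\top d\le\mu\|d\|.$$

In particular $\|\beta'\|_1\ge\|\beta\|_1$, so the second fit has no larger loss. Hence

$$z^\top d=\theta^\top(r-r')\ge\sum_i\rho_\tau(r_i)-\sum_i\rho_\tau(r_i')\ge0.\qquad\square$$

### A.4 PROOF OF LEMMA 2

We compute the density of the state basis by basis, as Koenker and Bassett (1978) did for regression quantiles. We then compare it with the product law familiar from high-dimensional asymptotics (Donoho and Montanari 2016; Thrampoulidis, Abbasi, and Hassibi 2018).

**Step 1: The exact density.** We use the Kac–Rice formula (Azaïs and Wschebor 2009, chap. 6). Let $F:\mathbb R^d\to\mathbb R^d$ be a $C^1$ Gaussian field with nondegenerate values and almost surely no singular zeros. For nonnegative weights $f$,

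$$\mathbb E\sum_{t:F(t)=0}f(t,F)=\int\mathbb E\big[\,|\det F'(t)|\,f(t,F)\mid F(t)=0\big]\,p_{F(t)}(0)\,dt .$$

Fix $\xi$ and a basis, and put $i_0=\min\mathcal E$. Apply the formula to the affine field

$$(\beta_0,\beta_{\mathcal V},r_{\mathcal E^c},\theta_{\mathcal E\setminus i_0},z_{\mathcal V^c})\mapsto(\varepsilon-Xh-w,\ X^\top\theta-z),$$

restricted to the region where the signs are correct and the slacks are positive. Here $\theta_{i_0}$ is determined by $\mathbf 1^\top\theta=0$. The Jacobian has two diagonal blocks, each with determinant $\pm D$.

Given that the field vanishes, $X$ has mean $\theta z^\top/T^2-Pwh^\top/A^2$ and centered part $PG\Sigma^{1/2}$. By (3.2), this is the law (3.3). Therefore

$$\mathbb P(\text{state}\in d\Xi,\ \mathcal A)=\varphi(\Xi)\,\mathbb E_\Xi[D^21_{\mathcal A}]\,d\Xi, \tag{A.2}$$

where $d\Xi$ includes the sum over bases and the law of $\xi$, and

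$$\varphi=\frac{(2\pi)^{-(n+p)/2}}{T^pA^{n-1}}\exp\Big\{-\frac{\|z\|^2}{2T^2}-\frac{\|Pw\|^2}{2A^2}-\frac{(\theta^\top w+z^\top h)^2}{2T^2}\Big\}.$$

**Step 2: Comparison with a product law.** Let $\phi$ be the standard normal density, and put

$$\bar\varphi=\gamma^{k+1}\nu^k\prod_{i=1}^n\frac{\phi(Z_i)}A\prod_{j=1}^p\frac{\phi(W_j)}T .$$

Expanding $\|Z\|^2+\|W\|^2$ and using (3.2) gives

$$\frac{\varphi}{\bar\varphi}=A\nu\Big(\frac e{k+1}\Big)^{k+1}\exp\Big\{-\frac{(\nu-\theta^\top w-z^\top h)^2}{2T^2}\Big\}. \tag{A.3}$$

On admissible states, $A,T,\nu,\gamma$ lie between $n^{-C}$ and $n^C$, and all entries of the state are polynomially bounded.

To bound $D$, rotate $\mathbb R^{\mathcal E}$ so that $\mathcal F_{\mathcal E}$ lies in the first three coordinates. The other $k-2$ rows of $[\mathbf 1,X_{\mathcal E\mathcal V}]$ then have intercept entry zero. Under $\mathbb P_\Xi$ their remaining entries form independent $N(0,\Sigma_{\mathcal V\mathcal V})$ vectors. Since $\Sigma\preceq I$, the volume they span has fourth moment at most $\prod_{j=3}^kj(j+2)\le(k+2)^2(k!)^2$. The first three rows are independent of them and have polynomially bounded moments. So $(\mathbb E_\Xi D^4)^{1/2}\le n^Ck!$, which also holds trivially for $k\le2$.

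By Cauchy–Schwarz, (A.3) and Stirling's formula, admissible states satisfy

$$\mathbb P(\text{state}\in d\Xi,\ \mathcal A)\le n^C\,\mathbb P_\Xi(\mathcal A)^{1/2}\,\bar\varphi(\Xi)\,d\Xi. \tag{A.4}$$

For fixed parameters $(A,T,\nu,\gamma,\beta_0)$, let $\mathbb Q$ be the following law. Draw the $\xi_i$ and standard normal $Z_i,W_j$ independently, and set

$$a_i=\xi_i-\beta_0+AZ_i,\qquad b_j=\nu\beta_j^*+TW_j .$$

Let $\theta_i$ be $a_i/\gamma$ clipped to $[\tau-1,\tau]$, and put $r_i=a_i-\gamma\theta_i$. Let $z_j$ be $b_j$ clipped to $[-\lambda,\lambda]$, and put $\beta_j=(b_j-z_j)/\nu$. The density of $\mathbb Q$ is given by the formula for $\bar\varphi$.

In (A.4) the five parameters depend on the state. Round them to a sufficiently fine grid with polynomially many points. This changes $\bar\varphi$ by at most a factor of two, and $Z,W$ by at most $1/n$. For each grid point and each $i_0$, remove the factor of row $i_0$, which is at most $n^C\phi(Z_{i_0})$. What remains is the $\mathbb Q$-density of the other coordinates.

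Consequently the admissible states have total $\bar\varphi$-mass at most $n^C$. Those with $k<p$ have mass at most $n^C\lambda$, because $\mathbb Q(|b_j|\le\lambda)\le\lambda/T$. This proves (c), and shows that (b) follows from (a).

For (a), the removed factor disposes of $|Z_{i_0}|>L/2$. It remains to find, for each grid point, an event of overwhelming $\mathbb Q$-probability on which all corresponding admissible states are regular. The missing row changes counts by at most one.

**Step 3: Regularity.** Under $\mathbb Q$, w.o.p., all $|Z_i|,|W_j|\le L/2$. By Chernoff's bound, each count used below lies w.o.p. between half its mean minus $L^2$ and twice its mean plus $L^2$. A polynomial grid of quantiles makes this uniform over intervals.

The density of $a_i$ is at most $1/A$. At least $\eta n-1$ residuals are nonzero, so at least $\eta n/2$ of them exceed $cA$ in absolute value. Since $\|r\|_1\le C_0n$, we get $A\le C$.

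Fix a small $\epsilon>0$. All but $\epsilon n$ of the values $\xi_i+AZ_i$ lie in an interval $[-C_\epsilon,C_\epsilon]$, and some of these rows are outside the elbow. If $\gamma>2C_\epsilon/\epsilon$, all these rows have $\theta_i$ within $\epsilon$ of the same endpoint of $[\tau-1,\tau]$. The same is true if $|\beta_0|>C_\epsilon+\gamma$. Either case contradicts $\mathbf 1^\top\theta=0$. Thus $\gamma,|\beta_0|\le C$.

It follows that on $[-\gamma-1,\gamma+1]$ the density of $a_i$, jointly with $|\xi_i|\le C$, is at least $c$. Counting the elbow gives

$$cn\gamma-L^2\le k\le2n\gamma+L^2 .$$

Hence $\nu=(k+1)/\gamma\ge cn/L^2$, and $n\gamma\asymp k$ when $k\ge L^3$. Also $\nu\le|\theta^\top(r-\xi)|+\gamma T^2\le Cn$. This proves (R1). Counting the $a_i$ in intervals next to $\gamma\tau$ and $\gamma(\tau-1)$ gives (R3), and gives (R2) for types $r$ and $\theta$.

For type $z$, note that $\phi$ varies by a bounded factor on intervals of length $2/L$ within $[-L-1,L+1]$. So for $t\le T/L$,

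$$\mathbb Q(\lambda-t\le|b_j|\le\lambda,\ |W_j|\le L)\le C(Lt/T)\,\mathbb Q(|b_j|>\lambda).$$

Sum over $j$, and use $\sum_j\mathbb Q(|b_j|>\lambda)\le2k+2L^2$. This gives (R2) for type $z$.

Now condition on $\mathcal V$ and $\varsigma$. The variables $\varsigma_jW_j$, $j\in\mathcal V$, are independent normals truncated below at thresholds that are at most $L$. Their densities are at most $CL$. Since $|\beta_j|$ is $T/\nu\ge c/\sqrt n$ times the excess over the threshold, (R2) follows for type $\beta$.

If $k\ge L^3$, then w.o.p. no interval of length $c/L$ contains half of these variables. Their empirical variance is therefore at least $c/L^2$. As they are bounded by $L$, this gives (R4) for $\mathcal F_{\mathcal V}$.

Finally, given $\mathcal E$, the elbow pairs $(\theta_i,\xi_i)$ are independent. Their law dominates a constant multiple of the product of a uniform law and the law of $\xi_i$ restricted to $[-C,C]$. Choose $C$ so that the restricted law is not a point mass; if $\xi_i$ is constant, omit it from the span. For $k\ge L^3$, the Gram matrix of $(\mathbf 1,\theta_{\mathcal E},\xi_{\mathcal E})$ is then w.o.p. at least $ckI$. On the elbow $|\xi_i|\le CL$, and at sentinels $|\xi_i|\le C$. This gives (R4) for $\mathcal F_{\mathcal E}$. For $k<L^3$, (R4) is trivial. □

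### A.5 PROOF OF LEMMA 3

As in probabilistic analyses of the simplex method (Borgwardt 1987; Spielman and Teng 2004), we sum over bases the probability of appearing on the path.

**Step 1: The dual speed.** Let $\dot\theta=d\theta_{\mathcal E}/d\lambda$, which is zero if $k=0$. Otherwise, rotate $\mathbb R^{\mathcal V}$ so that $\varsigma/\sqrt k$ is a coordinate vector. Cramer's rule gives $\dot\theta=\pm\sqrt k\,v/D$, where $v$ holds the cofactors of the corresponding column.

For an admissible state, the covariance of $X_{\mathcal E\mathcal V}$ under $\mathbb P_\Xi$ is at least $(c/A^2)I$. That column therefore contains an additive $N(0,cI/A^2)$ vector independent of everything else. Hence $\mathbb E_\Xi D^2\ge(c/A^2)\mathbb E_\Xi\|v\|^2$, and (A.2) gives

$$\mathbb E\big[\|\dot\theta\|^2\mid\Xi\big]\le CA^2k. \tag{A.5}$$

**Step 2: The rate of events.** Fix a basis with $k\le K$. Put $O=\mathcal E^c$ and $g=X_O^\top\theta_O$. Condition on $\xi$, $X_{\mathcal E}$, $y_{\mathcal E}$, $r_O$ and the component of $X_O$ orthogonal to $\theta_O$. These determine the fit, its admissibility, its primal slacks and $\dot\theta$.

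The conditional density $\psi$ of $g$ is proportional to $\exp\{-\|g\|^2/(2\|\theta_O\|^2)-\|\varepsilon_O\|^2/2\}$, where $\varepsilon_O$ is a fixed vector plus $\theta_Oh^\top g/\|\theta_O\|^2$. Thus

$$\|\nabla\log\psi\|\le H:=C(\|X\|+A\|\varepsilon\|)/\sqrt n .$$

Use the variables $\theta_{\mathcal E}$ and $u=z_{\mathcal V^c}/\lambda$, so that $g=z-X_{\mathcal E}^\top\theta_{\mathcal E}$. Dual feasibility means that they lie in a fixed polytope $\Theta\times[-1,1]^{p-k}$, where $\Theta$ is a hyperplane section of $[\tau-1,\tau]^{\mathcal E}$. Let $\bar\theta$ be the constant vector in $\Theta$, and let $\varrho$ be its slack. By (A2), $\varrho\ge\eta/(k+1)$.

As $\lambda$ varies with $g$ fixed, $\theta_{\mathcal E}$ has velocity $\dot\theta$. In the polytope, each entry of $u$ has speed at most $(1+\|X_{\mathcal E}^\top\dot\theta\|_\infty)/\lambda$. A vertex other than the first meets the boundary at some $\lambda\le2n$. By the area formula, the probability of this is at most the integral, over $\lambda$ and the boundary, of the density times the absolute normal velocity.

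On the faces of $\Theta$, the normal velocity is at most $\|\dot\theta\|/\varrho$ times the normal component of the field $\theta_{\mathcal E}-\bar\theta$. On the faces of the cube, compare it in the same way with the field $u$. Apply the divergence theorem to these two fields, and sum over bases.

For any property $\mathcal A$ of the primal slacks and $k$, the expected number of admissible vertices with $\mathcal A$ that first appear below $2n$ is then at most

$$\int_0^{2n}\mathbb E[\Psi_\lambda;\ \text{the state at }\lambda\text{ is admissible and has }\mathcal A]\,d\lambda, \tag{A.6}$$

where

$$\Psi_\lambda=\frac{\|\dot\theta\|}{\varrho}\Big(k+H\|X_{\mathcal E}\|\sqrt{k+1}\Big)+1_{\{k<p\}}\big(1+\|X_{\mathcal E}^\top\dot\theta\|_\infty\big)\Big(\frac p\lambda+H\sqrt p\Big).$$

**Step 3: Integration.** By (A.5) and Hölder's inequality, each term of $\Psi_\lambda$, restricted to admissible states, has $L^{3/2}$ norm at most $n^C$, apart from the displayed factor $1/\lambda$. By Lemma 2(c), the integrand in (A.6) is at most $n^C(1+\lambda^{-2/3})$. So $\lambda\le n^{-C'}$ contributes $o(1)$ for large $C'$. On the remaining range, negligible events contribute $o(1)$.

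Take $\mathcal A$ to be the failure of (R2) for type $r$ or $\beta$. Lemma 2(a) shows that, with probability tending to one, no admissible vertex fails. The first vertex is covered by Lemma 2(a) at $\lambda=2n$.

To count all vertices, restrict to regular states and the norm bounds of Section A.1. Then $1/\varrho\lesssim1$. For polylogarithmic $k$ this follows from $\varrho\ge\eta/(k+1)$. For larger $k$, (R2) gives half of the elbow slack at least $L^{-C}$, which again suffices. Also

$$H\lesssim\sqrt{1+p/n},\qquad \|X_{\mathcal E}\|\lesssim\sqrt p,\qquad \|X_{\mathcal E}^\top\dot\theta\|_\infty\lesssim\sqrt{k+1}\,\|\dot\theta\|.$$

By (A.5) and (A.1), the restricted integrand is

$$\lesssim\min(K,n^2/\lambda^2)\big(\sqrt p+p/\sqrt n+p/\lambda\big).$$

Its integral over $[n^{-C'},2n]$ is $\lesssim n\sqrt K(\sqrt p+p/\sqrt n)+Kp\lesssim np$. Markov's inequality and Section A.1 complete the proof. □

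### A.6 PROOF OF THEOREM 2

Work on the events of Section A.1 and Lemma 3. The windows are deterministic and polynomial in number, so it suffices to treat one of them outside a negligible event.

Fix a regular state at its upper end $\lambda$, with $k\le\kappa$. All sets and slacks refer to this state unless primed. Every probabilistic claim below concerns $X$ under $\mathbb P_\Xi$, and transfers to the data by Lemma 2(b). Along the $K$-path in the window, write

$$d_0=\beta_0'-\beta_0,\qquad d=\beta'-\beta,\qquad \Delta=|d_0|+\|d\|,\qquad \delta=\theta'-\theta.$$

For each type we find a threshold such that only $\lesssim m$ slacks lie below it, and no coordinate above it changes status. The theorem follows by choosing $C_*$ last.

We write $a\ll b$ if $L^Ca\le b$ for a constant $C$ as large as the step requires. We may assume $m\ll n$, since otherwise $M>n$ and there is nothing to prove.

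We use two devices.

*Fresh rows.* Let $O\subset\mathcal E^c$ be determined by the state, with $|O|\ge\eta n/2$, and let $I=O^c$. In (3.3), $X_I$ depends on $G_O$ only through $\theta_O^\top G_O$. Replacing this component of $G_O$ by an independent copy gives a standard Gaussian matrix $G'$ independent of $X_I$, with

$$X_O=G'\Sigma^{1/2}+\theta_O(W/T+\zeta)^\top-Z_Oh^\top/A. \tag{A.7}$$

Here $\zeta$ is centered Gaussian with covariance at most $(C/n)I$. It need not be independent of the other terms.

*Reduced paths.* Freeze a set of coordinates determined by the state, and apply the pivot rule to the others. If the rule becomes undefined, end with the current line. This *reduced path* agrees with the true path until a frozen slack first reaches zero. By Lemma 3, only its first $n^C$ pieces matter. Their primal displacements lie in $n^C$ subspaces of dimension at most two, and so do their dual displacements. Gaussian and spherical tail bounds hold w.o.p. simultaneously over so few subspaces.

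**Step 1: Primal movement.** We show that $\Delta\lesssim m/n$.

Put $m_1=\lceil L^{C_1}m\rceil$, with $C_1$ to be chosen, and $q=\lceil L^3m_1\rceil$. Let $J$ be a set of at most $m_1$ coordinates of status $0$. The displacements $(d_0,d)$ that keep all other such coordinates at zero form a space $\mathcal H_J$ of dimension $|J|$, determined by $X_{\mathcal E}$. There are at most $e^{Cm_1L}$ sets $J$.

Take $q$ sentinels of each residual sign, and use (A.7) with $O=\mathcal E^c$. At sentinels $|Z_i|\le C$. W.o.p., the restriction of $\zeta$ to $\mathcal V$ and the predictors in $J$ has norm at most $C$, for every $J$. Also $W/T=(z+\nu h)/T^2$ and $\nu\|h\|/T^2\le C$. Since $\theta_i$ has the sign of $r_i$, every displacement in $\mathcal H_J$ with $z^\top d\ge0$ satisfies

$$\operatorname{sign}(r_i)\,x_i^\top d\ge\operatorname{sign}(r_i)\,(G'\Sigma^{1/2}d)_i-C\|d\|$$

at all sentinels.

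We have $\|\Sigma^{1/2}d\|\ge c\|d\|$. Apply (H) to each group of sentinels, with a union bound over $J$, and use the group whose sign is that of $d_0$. W.o.p., every such displacement moves at least $cq$ sentinel residuals toward the opposite sign by at least $\Delta$.

Consider a vertex whose displacement lies in some $\mathcal H_J$. Lemma 1 gives $z^\top d\ge0$. If $\Delta$ exceeds a large multiple of $q/n$, these $cq$ residuals change sign, and each contributes at least $\Delta/2$ to $\Gamma$. Then $\Gamma\ge cq\Delta/2>\mu\Delta$, contradicting (3.1). Hence

$$\Delta\le CL^3m_1/n. \tag{A.8}$$

The number of nonzero coordinates among those of initial status $0$ grows by at most one per pivot. Suppose it reaches $m_1$, and consider the first vertex where it does. By (3.1) and (A.8), $\Gamma\le CL^3\mu m_1/n$ there.

We bound $\Gamma$ below using (R2) for the old dual slacks and Lemma 3 for the new primal slacks. There are two cases.

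- Suppose at least $m_1/2$ of these coordinates are residuals. Then at least $m_1/4$ have old slack at least $L^{-C}m_1/\kappa$ and new slack at least $L^{-C}m_1/n$.
- Suppose at least $m_1/2$ are coefficients. Then $m_1\le2\kappa$, so the restriction on $t$ in (R2) is met. At least $m_1/4$ have old slack at least $L^{-C}m_1\sqrt n/\kappa$ and new slack at least $L^{-C}m_1/(\kappa\sqrt n)$.

In both cases $\Gamma\ge L^{-C}m_1^3/(n\kappa)$, with $C$ independent of $C_1$ once $C_1$ is large. Thus $m_1^2\le L^C\kappa\mu$, which contradicts (2.1) for large $C_1$. So (A.8) holds at every vertex in the window.

**Step 2: Type $r$.** Freeze $O=\{i:|r_i|>L^{C_2}m/n\}$, and put $I=O^c$. By (R2), $|I\setminus\mathcal E|\lesssim m$, so (A.7) applies.

The reduced path depends only on the state and $X_I$, because $X_O^\top\theta_O=z-X_I^\top\theta_I$. Hence, w.o.p., $\|G'\Sigma^{1/2}d\|_\infty\lesssim\|d\|$ along it. Also $\|W/T+\zeta\|_\infty\lesssim n^{-1/2}$ and $\|Z\|_\infty\le L$.

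If a frozen residual reaches zero, it first does so at a true vertex that lies on the reduced path. There $\|d\|_1\le\sqrt{2n}\,\|d\|$, so (A.7) gives

$$|d_0+x_i^\top d|\lesssim\Delta\lesssim m/n\qquad(i\in O).$$

These bounds do not depend on $C_2$, so a large $C_2$ gives a contradiction. This settles type $r$, and shows that $\delta$ is supported on $I$.

**Step 3: Type $\beta$.** If $k\lesssim m$, there is nothing to prove. Otherwise assume $m\ll k$, and freeze

$$\mathcal V_0=\{j:|\beta_j|>L^{C_3}m/(n\sqrt k)\}.$$

By (R2), $|\mathcal V\setminus\mathcal V_0|\lesssim m$. By (R4), deleting so few entries removes at most half the norm of any vector in $\mathcal F_{\mathcal V}$. So the first bound in (R4) also holds for the restriction $\mathcal F_0$ of this space to $\mathcal V_0$.

Let $U$ be an orthogonal map of $\mathbb R^{\mathcal V_0}$ that fixes $\mathcal F_0$ pointwise. It fixes the restrictions of $\varsigma$, $W$ and $h$. Multiplying the columns in $\mathcal V_0$ on the right by $U$ therefore preserves the law (3.3). It leaves all unfrozen slacks, and hence all reduced pivots, unchanged. It replaces $d_{\mathcal V_0}$ by $U^\top d_{\mathcal V_0}$.

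Take $U$ uniformly at random. The spherical tail bound controls the component of $d_{\mathcal V_0}$ orthogonal to $\mathcal F_0$, and (R4) controls the other component. W.o.p.,

$$\|d_{\mathcal V_0}\|_\infty\lesssim\|d\|/\sqrt k$$

along the reduced path. By Step 1, no frozen coefficient reaches zero if $C_3$ is large.

**Step 4: Dual movement.** We show that

$$\|\delta\|\lesssim m/\sqrt{k+m}. \tag{A.9}$$

If $k\lesssim m$, this follows from $\|\delta\|^2\le|I|$. So assume $m\ll k$.

By Steps 2 and 3, $X_{I\mathcal V_0}^\top\delta=(\lambda'-\lambda)\varsigma_{\mathcal V_0}$. Hence $\delta$ lies in

$$\mathcal D=\{v\in\mathbb R^I:\ \mathbf 1^\top v=0,\ X_{I\mathcal V_0}^\top v\in\mathbb R\,\varsigma_{\mathcal V_0}\}.$$

As $D\neq0$, this space has dimension at most $m_2=1+|I\setminus\mathcal E|+|\mathcal V\setminus\mathcal V_0|\lesssim m$. Put $\mathcal U=\mathcal F_{\mathcal E}\oplus\mathbb R^{I\setminus\mathcal E}$, and split $\delta=\delta^\parallel+\delta^\perp$ along $\mathcal U$ and $\mathcal U^\perp\subset\mathbb R^{\mathcal E}$.

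The row and column covariances of $Y_{I\mathcal V_0}$ lie between $cI$ and $I$. The transpose of the mean in (3.3) annihilates $\mathcal U^\perp$. Its range lies in the span of $W$ and $h$, which we can project out. Since $\dim\mathcal U\ll k$, Gaussian singular value bounds give, w.o.p.,

$$\|X_{I\mathcal V_0}^\top v\|\le C\sqrt k\,\|v\|\quad(v\in\mathcal U^\perp),\qquad \|X_{I\mathcal V_0}^\top v\|\ge c\sqrt k\,\|v\|\quad(v\in\mathcal U).$$

Therefore

$$\|\delta^\parallel\|\le C(\|\delta^\perp\|+\ell). \tag{A.10}$$

Rotating the rows of $X$ within $\mathcal U^\perp$ preserves (3.3) and rotates $\mathcal D$. So, given its dimension, the projection of $\mathcal D$ onto $\mathcal U^\perp$ is a uniformly distributed subspace. Represent it as the range of $\Pi G''$, where $\Pi$ projects $\mathbb R^{\mathcal E}$ onto $\mathcal U^\perp$ and $G''$ is standard Gaussian with at most $m_2$ columns.

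Take $q=\lceil L^3m_2\rceil$ elbow sentinels. W.o.p., $\|G''\|\le2\sqrt k$. For a unit vector $\alpha$, the vector $(I-\Pi)G''\alpha$ lies in $\mathcal F_{\mathcal E}$, so (R4) bounds its sentinel entries by $C$. Now apply (H) to the sentinel rows of $G''$. For any fixed $C'$, w.o.p. every $v$ in the range of $\Pi G''$ has a sentinel entry

$$v_i\ge C'\|v\|/\sqrt k .$$

Suppose $\|\delta^\perp\|\ge\ell$. By (A.10) and (R4), the sentinel entries of $\delta^\parallel$ are at most $C\|\delta^\perp\|/\sqrt k$ in absolute value. For large $C'$, some sentinel then has $\delta_i\ge\|\delta^\perp\|/\sqrt k$. Dual feasibility requires $\delta_i\le\tau-\theta_i\le Cq/k$.

Thus in all cases $\|\delta^\perp\|\le\max(\ell,Cq/\sqrt k)$. Since $\ell\le m/\sqrt\kappa\le m/\sqrt k$, (A.9) follows from (A.10).

**Step 5: Type $\theta$.** Again we may assume $m\ll k$. Freeze the set $\mathcal E_0$ of elbow points with slack above $L^{C_4}m/k$. By (R2), $|\mathcal E\setminus\mathcal E_0|\lesssim m$.

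Rotate the rows in $\mathcal E_0$ by an orthogonal map that fixes the restrictions of $\mathbf 1$, $\theta$ and $\xi$. This preserves (3.3) and the constraints $d_0\mathbf 1+X_{\mathcal E_0}d=0$. It leaves the reduced pivots unchanged and rotates $\delta_{\mathcal E_0}$.

As in Step 3, w.o.p. $\|\delta_{\mathcal E_0}\|_\infty\lesssim\|\delta\|/\sqrt k$ along the reduced path. On the true path this is $\lesssim m/k$ by (A.9). So no frozen slack reaches zero if $C_4$ is large.

**Step 6: Type $z$.** In a short window $m\le3\kappa$, so $|I|\lesssim\kappa$. By (3.2), (R1) and $\lambda\sqrt\kappa\le nL$,

$$\|h\|_\infty\le(\lambda+TL)/\nu\lesssim\kappa^{-1/2}.$$

Fix $j\notin\mathcal V$, and freeze it alone. The reduced path depends only on the state and the other columns. Since $\Sigma^{-1}=I+hh^\top$, the column $X_j$ given the others is Gaussian, with covariance at most $I$ and mean

$$\frac{W_j}{T}\,\theta-\frac{h_j}{A}\,Z-\frac{h_j}{1+h_j^2}\sum_{l\ne j}h_lY_l .$$

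The entries of the last sum are centered normal with bounded variance. So w.o.p. every entry of this mean is $\lesssim\kappa^{-1/2}$. For $\delta$ on the reduced path and supported on $I$, it follows that, w.o.p.,

$$|X_j^\top\delta|\lesssim\|\delta\|+\kappa^{-1/2}\|\delta\|_1\lesssim\|\delta\|.$$

A union bound makes this hold for all $j$.

If $j$ first enters at $\lambda'$, then $|z_j+X_j^\top\delta|=\lambda'$. Its initial slack is therefore at most

$$\ell+|X_j^\top\delta|\lesssim m/\sqrt{k+m}.$$

This threshold is below $\sqrt n/L^2$, because $m\ll n$. By (R2), the number of slacks below it is $\lesssim1+km/\sqrt{n(k+m)}\lesssim m$. □
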